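# Traub's third order method finds all roots of a complex polynomial from polynomially many fixed starting points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the member $\theta=1$ of the Kou–Li–Wang family of third order methods, known as Traub's or the Potra–Pták method, on complex polynomials in one variable. There is an absolute constant $C$ with the following property. If $p$ has degree $d\ge2$ and all its zeros lie in the closed unit disc, then the basin of every zero contains a disc of radius $d^{-C}$ within distance $C$ of the origin. The zeros may be multiple or arbitrarily close together. Hence one grid of polynomially many starting points, depending only on $d$, finds every zero of every such polynomial. The constant comes from a compactness argument and is not explicit.

**AMS Subject Classification Codes:** 65H04, 65H05, 37F10, 30C85.

**Key Words:** Third order methods, Traub's method, convergence domain, universal starting set, harmonic measure.

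## 1. Introduction

This study deals with the choice of starting points for solving an equation $F(x)=0$ by iteration. Kou, Li and Wang [9] introduced the third order family

$$y_n=x_n-\theta F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\theta^{-2}F'(x_n)^{-1}\big[(\theta^2+\theta-1)F(x_n)+F(y_n)\big].\tag{1.1}$$

Argyros and Khattri [1] analysed its local convergence in Banach spaces. Their motivation was that high order methods have small convergence domains, and the radius they obtain never exceeds that of Newton's method.

A convergence ball is centred at an unknown solution, and it shrinks to a point when two solutions approach each other. We ask instead how small the *whole* convergence domain can be. We take $\theta=1$, the method of Traub [15] and Potra and Pták [12], and let $F=p$ be a complex polynomial. Then (1.1) iterates the rational map

$$T(z)=y-\frac{p(y)}{p'(z)},\qquad y=z-\frac{p(z)}{p'(z)}.\tag{1.2}$$

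Call a set *universal in degree $d$* if it meets the basin of every zero of every polynomial of degree $d$ with zeros in the closed unit disc. For Newton's method, Hubbard, Schleicher and Sutherland [8] found universal sets of $O(d\log^2d)$ points; see [3] for a probabilistic version. Their proof uses the fact that immediate basins are simply connected and unbounded. Canela, Evdoridou, Garijo and Jarque [4] conjectured the same properties for (1.2), and proved them for quadratics and for $z^d-\beta$. Another symmetric family is treated in [5]. Friedman [6] showed that a class of one-point methods converges to some zero with a probability bounded below in terms of $d$.

We prove that (1.2) has universal sets of polynomial size. We know of no published polynomial bound for this method. The proof neither uses nor settles the conjecture of [4].

Section 2 contains the theorem and its proof. Section 3 compares it with local convergence balls in two examples.

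## 2. Global Convergence

Let $U(z,t)$ be the open disc with centre $z$ and radius $t$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $p$ have degree $d\ge2$ and all its zeros in $\overline U(0,1)$. Then the basin of each zero under (1.2) contains a disc of radius $d^{-C}$ lying in $U(0,C)$. Consequently $d^{-C}(\mathbb Z+i\mathbb Z)\cap U(0,C)$ is universal in degree $d$ and has $O(d^{2C})$ points.*

Away from a compact set of obstacles, $T$ is nearly a translation in the coordinate $\log p$. A disc of the basin may shrink each time it is pulled back past an obstacle, and there can be of order $d$ obstacles. We therefore weight each obstacle by a small power of the size of the basin discs near it. We show that more weighted flux enters the obstacles than leaves them, and that the weight cannot drop when a typical incoming orbit is followed backwards. The surplus must then come from far away, which gives the theorem.

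Besides the theorems of Koebe, Montel and Picard, we use the following classical facts.

- **Beurling [10].** Suppose a closed set meets every circle $|z-z_0|=t$ with $t_1\le t\le t_2$. Brownian motion started on one side of this annulus reaches the other side before hitting the set with probability at most $C(t_1/t_2)^{1/2}$. Also, a nonconstant holomorphic image of Brownian motion is a time-changed Brownian motion.
- **Minimum modulus [11].** If $\psi$ is holomorphic with $|\psi|\le1$ on $U(0,1)$, and $\sup_{U(0,1/8)}|\psi|=\eta$, then $|\psi|\ge\eta^C$ on some circle $|z|=t\in(1/8,1/4)$.
- **Bohr [7].** If $\psi$ is entire and $\psi(0)=0$, then $\psi(U(0,t))$ contains a circle about $0$ of radius at least $c\max_{|z|=t/2}|\psi|$.
- **Radó [13].** A continuous function which is holomorphic off its zero set is holomorphic.

### 2.1. A metric adapted to the polynomial

If $p$ has only one distinct zero, then $T$ is a linear contraction. So assume that the zero set $Z$ has at least two points. Fix $\alpha\in Z$, with basin $\mathcal B$, and write

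$$u=p/p',\qquad y=z-u,\qquad W=-p(y)/p'(z),\qquad T=y+W .$$

Let $g$ be a local branch of $\log p$. Following the pattern of Smale's $\gamma$ [14], define on $\mathbb C\setminus Z$

$$\gamma=\sup_{k\ge2}\Big|\frac{g^{(k)}}{k!}\Big|^{1/k},\qquad \rho=\max\{|g'|,\gamma/2\},\qquad r=1/\rho,\qquad E=\{|g'|\le\gamma/2\}.$$

For $|h|\le r(z)/4$, Taylor expansion gives $|g(z+h)-g(z)|\le1$ and $\rho(z+h)\le\rho(z)(1+C\rho(z)|h|)$. Hence $r$, extended by $0$ on $Z$, is $C$-Lipschitz.

The set $E$ is compact, lies in $U(0,3)$, and contains the poles of $u$. The function $\log\rho$ is subharmonic off $Z$, and its Laplacian $\nu$ there is supported on $E$.

These definitions also apply to entire functions, and by Cauchy's estimates they are continuous under locally uniform convergence on $\mathbb C$. If $u$ is affine, that is, for exponentials and pure powers, then $E$ is empty. *Rescaling at $z$* means replacing $p(x)$ by $p(z+r(z)x)/p(z)$.

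We write $\operatorname{dist}$, $B(z,K)$ and $dA$ for distance, balls and area in the complete metric $\rho|dz|$. Put $\Delta(z)=\operatorname{dist}(z,E)$. Then

$$\Delta(z)\ge\log|p(z)|-d\log4.\tag{2.1}$$

Let $\mathcal N\subset E$ be a maximal $1$-separated set.

**Lemma 2.** *There is $C_0$ such that for every $w\in E$:*

*(a) $\nu(B(w,C_0))\ge1/C_0$;*

*(b) for $t\ge C_0r(w)$, the quotient $t^{-1}\max_{|z-w|=t}|p|$ is increasing, and the circle $|z-w|=t$ contains a point where $|W|\le t$ and $t/9\le|T-w|\le t$.*

*Proof.* (a) Otherwise rescale a sequence of counterexamples at $w$, and let $r_\infty$ be a limit of the functions $r$. On the component of $\{r_\infty>0\}$ containing $0$, the metric $|dz|/r_\infty$ is complete and flat. So this component is $\mathbb C$ with constant density, or $\mathbb C\setminus\{z_0\}$ with density $\mathrm{const}/|z-z_0|$. Since $|g'|\le\rho$, the polynomials converge on $\mathbb C$ to a constant, an exponential or a pure power. This contradicts $\rho(0)=1$ and $0\in E$.

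(b) Let $M(t)$ be the maximum modulus. The slope of the convex function $\log t\mapsto\log M(t)$ is at least $3/2$ for $t\ge C_0r(w)/3$. Otherwise rescaled counterexamples would converge to a polynomial of degree at most $1$, with the same contradiction.

At a point of maximum modulus we therefore have $u=(z-w)/\Theta$ with $\Theta\ge3/2$. Thus $|y-w|=(1-1/\Theta)t$ and $|p(y)/p(z)|\le1-1/\Theta$. Since $W=-u\,p(y)/p(z)$, the bounds follow. ∎

Off $E$ the metric is $|dg|$. So for $z\notin E\cup Z$ and $\Delta=\Delta(z)$, there is a holomorphic chart $\Phi$ on $|\zeta|<\Delta$ with $\Phi(0)=z$ and $p\circ\Phi=p(z)e^\zeta$. It satisfies

$$\Phi'=u\circ\Phi,\qquad v:=\Phi''/\Phi'=u'\circ\Phi,\qquad |v|\le8.$$

If $\Phi(\zeta_1)=\Phi(\zeta_2)$, then $\zeta_1-\zeta_2\in2\pi i\mathbb Z$ is a period of $\Phi$. Let $2\pi im$ be the least period, with $m=m(z)=\infty$ if $\Phi$ is injective. Koebe's theorem gives

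$$|v(\zeta)|\le C/m+C/(\Delta-|\zeta|).\tag{2.2}$$

Call $z$ *cylindrical* if $m\le\Delta/100$. Then $\Phi$ extends periodically to $|\operatorname{Re}\zeta|<0.9\Delta$. The level curve of $|p|$ through $z$ is a Jordan curve around $m$ zeros, so $v$ has mean $1/m$ over a period. Hence

$$v=1/m+O(m^{-1}e^{-c\Delta/m})\qquad\text{on }|\operatorname{Re}\zeta|\le0.6\Delta.\tag{2.3}$$

The condition $m(z)=m_0$ is open and closed in $\{\Delta>100m_0\}$.

Suppose this level curve surrounds only one distinct zero $\beta$, as it does when $m=1$. Apply Koebe's theorem to the inverse of $p^{1/m}$. It shows that the disc $U(\beta,ce^{0.9\Delta/m}|z-\beta|)$ misses $E$, and that on this disc

$$|W(x)|\le|x-\beta|,\qquad |T(x)-\beta|\le(1-c/m)|x-\beta|.\tag{2.4}$$

Now put

$$c_0=1+e^{-1},\qquad a=\frac{c_0^2-e^{-1}}{2c_0}\in(0,1),\qquad \omega=dg+a\,d\log g'=(1-av)\,d\zeta,$$

and $\operatorname{err}(z)=\Delta^{-3}e^{-c\Delta/m}$.

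**Lemma 3.** *Let $R$ be large, $\Delta(z)>R/2$ and $m(z)\ne1$. On $|\zeta|\le\Delta/3$ we have $T\circ\Phi(\zeta)=\Phi(\zeta-\tau(\zeta))$, where $|\tau|\le3$ and $\operatorname{Re}\tau\ge1/2$. Moreover,*

$$|W|\le r,\qquad T^*\omega=(1+O(\operatorname{err}(z)))\,\omega,\qquad \int_z^{T(z)}\omega=-\sigma+O(R^{-4/3}),$$

*where $\sigma\in[1/2,3]$ is a locally constant function of $z$.*

*Proof.* For constant $v$, direct calculation gives

$$\tau=\tau_*(v):=-v^{-1}\log\big(1-v-v(1-v)^{1/v}\big)=c_0(1+av)+O(v^2).$$

For $0\le v\le1/2$ we have $1\le\tau_*\le3$ and $|W/u|=(1-v)^{1/v}\le e^{-1}$.

In general, (2.2), (2.3) and Cauchy's estimate show that $v=1/m+O(1/\Delta)$, and that $v$ varies by $O(\Delta^{-2})$ over bounded distances. The implicit function theorem gives $\tau=\tau_*(v)+O(\Delta^{-2})$ on $|\zeta|\le\Delta/2$. So the integral of $\omega$ over one step is

$$S(\zeta)=-(1-av)\tau_*(v)+O(\Delta^{-2})=-c_0+O(m^{-2}+\Delta^{-2}).$$

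Cauchy's estimate, together with periodicity in the cylindrical case, gives $S'=O(\operatorname{err}(z))$. Also $T^*\omega-\omega=dS$. Finally, take $\sigma=(1-a/m)\tau_*(1/m)$ if $m\le R^{2/3}$, and $\sigma=c_0$ otherwise. ∎

Let
$$\Gamma(z,z')=\frac{r(z)+r(z')+|z-z'|}{\min\{r(z),r(z')\}}.$$
Assign to each $z$ a point $w(z)\in\mathcal N$ within distance $1$ of a nearest point of $E$.

**Lemma 4.** *For $K\ge1$, each set $\{z:w(z)=w,\ \Delta(z)\le K\}$ has area at most $CK^2$. Moreover, off $E$,*

$$\Gamma(z,w(z))\le C\min\{(1+\Delta)e^{8\Delta},\ (1+\Delta)^Ce^{C\Delta/m}\}.$$

*Proof.* The part where $\Delta\le3$ has bounded area. Choose a $\frac12$-dense set, of bounded cardinality, in $\overline B(w,3)\cap\{\Delta=2\}$. Every other point $z$ has one of these points in its chart. So $z$ is reached from that point by a straight segment of length at most $K$ avoiding $E$. The endpoints of such segments from one point have area at most $\pi K^2$.

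For the second claim, integrate $|v|\le8$ and (2.2) along a shortest path to $E$. ∎

### 2.2. Weights and entire limits

Fix $A=10^{10}$. For $s>0$ define

$$q(z)=\min\Big\{1,\ \sup_{U(b,\varepsilon)\subset\mathcal B}\frac{\varepsilon}{r(z)}\Big(1+\frac{|b-z|}{r(z)}\Big)^{-A}\Big\},\qquad \chi=q^s,\qquad \mathcal M=\sum_{w\in\mathcal N}\chi(w).$$

Then

$$q(z')\ge\Gamma(z,z')^{-A-1}q(z),\qquad |\nabla\chi|\le Cs\rho\chi.\tag{2.5}$$

Order $\mathcal N$ by decreasing $r$. Let $\iota(w)\ge cr(w)$ be the Euclidean distance from $w$ to the earlier points, and call a nearest earlier point the *parent* of $w$. For the first point put $\iota=\infty$. Define

$$P(z)=\sum_{\iota(w)\le r(z)}\min\Big\{1,\frac{\chi(w)}{\chi(z)}\Big\}\Big(\frac{\iota(w)}{r(z)}\Big)^{1/100}\Big(1+\frac{|w-z|}{r(z)}\Big)^{-4}.$$

Integrating each term over the sets $2^j\le r(z)/\iota(w)<2^{j+1}$, $j\ge0$, gives

$$\int\chi P\,dA\le C\mathcal M.\tag{2.6}$$

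This averaging is modelled on the result of Benjamini and Schramm [2] that a finite planar set, seen from a typical one of its points, has at most one accumulation point.

Call a sequence $(p_n,\alpha_n,s_n,z_n)$ *regular* if $s_n\to0$ and both $\Delta(z_n)$ and $P(z_n)$ are bounded. We pass to subsequences freely and often omit $n$.

**Lemma 5.** *Rescale a regular sequence at $z_n$. For large $n$ and all $\ell,k\ge1$,*

$$\#\{w\in\mathcal N:|w|\le e^\ell,\ r(w)\ge e^{-k}\}\le C'e^{5\ell+k/50},\tag{2.7}$$

*where $C'$ depends only on the bound for $P$. A subsequence of $p_n$ converges locally uniformly to a nonconstant entire function $f$ for which $f/f'$ is not affine.*

*Proof.* Points with $\iota>1$ are $1$-separated in the Euclidean metric. Every other point counted in (2.7) contributes at least $ce^{-5\ell-k/50}$ to $P(0)$, by (2.5) and $s_n\to0$. This proves (2.7).

Let $r_n\to r_\infty$ and $\Omega_0=\{r_\infty>0\}$. We may assume that, inside $\Omega_0$, the nets converge together with their order and parent relation. Along each convergent sequence of net points, $\chi(w)/\chi(0)\to1$. Hence $\sum\min\{1,\iota(w)\}$ converges over the limit net points in any bounded set.

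Fix a bounded set and $\delta>0$. In a slightly larger set, the limit net points with small enough $r_\infty$ have $\sum\iota<\delta$. Following parents joins each of them to one of finitely many coarser points. So they lie in finitely many closed discs of total radius less than $\delta$. Thus the accumulation set $\mathcal A$ of the limit net has zero length.

Near a point $x\in\partial\Omega_0\setminus\mathcal A$, the sets $E_n$ have no limit points in $\Omega_0$. There $u_n$ converges on $\Omega_0$ to a holomorphic function of modulus $r_\infty$. Extend this function by zero. By Radó's theorem, $x$ is an isolated zero of $r_\infty$.

So $\partial\Omega_0$ has zero length. It follows that $\Omega_0$ is connected and contains arbitrarily large circles. The $p_n$ are bounded on these circles, so they converge to an entire function. The limit has $\rho(0)=1$ and nonempty $E$, which gives the last assertions. ∎

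Let $u,y,W,T$ also denote the functions formed from $f$. Then $T_n\to T$ locally uniformly off the zeros of $f'$. A zero of $f'$ is of one of two kinds:

- a multiple zero of $f$, which $T$ fixes with nonzero multiplier;
- a pole of $u$, near which $T$ and $W$ are unbounded, because $W=(y-z)f(y)/f(z)$.

By Lemma 2(b), $T$ is also unbounded near $\infty$.

Given numbers $q_n\in(0,1]$, let $Y$ be the set of $x$ with $f'(x)\ne0$ for which there are $x_n\to x$ and $c_x>0$ with $U(x_n,c_xq_n)\subset\mathcal B_n$. Hurwitz's theorem gives

$$T(x)\in Y\ \Longrightarrow\ x\in Y.\tag{2.8}$$

### 2.3. The weight is realised by nearby discs

The disc which determines $q(z)$ may be very far from $z$. The next lemma shows that this does no harm along regular sequences.

**Lemma 6.** *For a regular sequence and $q_n=q(z_n)$, the set $Y$ has at least three points, after passing to a subsequence.*

*Proof.* Rescale at $z_n$ and suppose the lemma fails. If $q_n\not\to0$, the basins contain a fixed disc along a subsequence. So $q_n\to0$.

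Choose $U(b,\varepsilon)\subset\mathcal B\setminus Z$ with

$$q_n\le C\varepsilon D^{-A},\qquad D=1+|b|.\tag{2.9}$$

Since $q_n<1$, we have $\varepsilon<2D$. Also $U(b,C'\varepsilon)\not\subset\mathcal B$ for a large constant $C'$. By (2.4), it follows that

$$m(b)=1\ \Longrightarrow\ \Delta(b)\le C.\tag{2.10}$$

Let $b\to b_0\in\mathbb C\cup\{\infty\}$. If $b_0$ is finite, all points of its backward orbit other than $b_0$ lie in $Y$, so this orbit is finite.

In that case $f$ cannot be a polynomial. If it were, $T$ would be rational of degree at least two, and the exceptional point $b_0$ would have a finite preimage with $T'=0$. This preimage is not a zero of $f'$. Near it there would be basin discs of radius much larger than $\varepsilon$, contrary to (2.9).

Hence either $b_0=\infty$, or $f$ is transcendental and $T^{-1}(b_0)$ is finite.

*Step 1: an auxiliary function.* Fix $z_0$ with $f'(z_0)\neq0$, and a large integer $Q$ to be specified in Step 3. Put

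$$F=\frac{D\,(z-b)\,W}{(T-b)^2(z-z_0)^Q}.$$

This rational function vanishes at $\infty$, and it has poles only at $z_0$ and where $T=b$.

Remove small fixed closed discs around $z_0$ and, if $b_0$ is finite, around the points of $T^{-1}(b_0)$. Choose them free of poles of the limit $u$, with no zeros of $f'$ on their boundaries. We claim that the limit $F_\infty$ is unbounded outside these discs.

Suppose first that $u$ has a pole. If $b_0=\infty$, then $|F_\infty|=|W|/|z-z_0|^Q$ is unbounded near it. If $b_0$ is finite, $W$ has an essential singularity there. A bounded $F_\infty$ would make $W$ a root of a quadratic equation with meromorphic coefficients, which is impossible.

Suppose next that $u$ is entire. Then $f$ is transcendental and $y$ is not affine. A bounded $F_\infty$ would be meromorphic at $\infty$. For either kind of $b_0$ this gives
$$|f(y)|\le|z|^{Q'}(1+|y|)\,|f'(z)|$$
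for some $Q'$ and all large $z$. Let $M$ be the maximum modulus of $f$ about $y(0)$. For large $t$, Bohr's theorem yields $t'\ge c_ft^2$ with $M(t')\le t'^{\,Q'+2}M(2t)$. This is impossible, since the slope of $\log M$ against $\log t$ tends to infinity. The claim follows.

Choose $M_0$ larger than $|F_\infty|$ on the boundaries of the removed discs. Choose $z_1$ outside these discs with $f(z_1)f'(z_1)\ne0$ and $|F_\infty(z_1)|>3M_0$. Let $\Omega$ be the component of $\{|F|>M_0\}$ containing $z_1$. For large $n$ it is bounded and avoids the removed discs.

The function $V=\log(|F|/M_0)$ is harmonic on $\Omega\setminus\{T=b\}$, vanishes on $\partial\Omega$, and satisfies $V(z_1)\ge1$.

*Step 2: a tail estimate.* Put $\Lambda=\log D+\Lambda_0$. Here $\Lambda_0$ is a large constant, independent of $n$, which absorbs the constants depending on the choices above. Define

$$\kappa(z)=\inf\{\kappa\ge\Lambda:\ |x|,|y(x)|,|T(x)|\le e^\kappa\text{ for all }x\in U(z,e^{-\kappa})\}.$$

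Run Brownian motion from $z_1$ until it leaves $\Omega$. We claim that for large $n$ and all $\ell\ge4\Lambda$,

$$\Pr\{\text{the path reaches }\kappa>10^8\ell\}\le e^{-\ell/5}.\tag{2.11}$$

We estimate four events, stopping the path as soon as any of them occurs.

**(i) $|z|$ reaches $e^\ell$.** Fix $w_0\in E$ at bounded distance from $0$. By Lemma 2(b), every circle about $w_0$ of radius at least $e^\Lambda$ contains a point outside $\Omega$. Beurling's estimate bounds the probability by $e^{-\ell/4}$.

Before this event, the inequality $|F|>M_0$ gives $|W+y-b|^2\le e^{3\ell}|W|$. Therefore

$$\min\{\tfrac12|y-b|,\ \tfrac14e^{-3\ell}|y-b|^2\}\le|W|\le\max\{2|y-b|,\ 4e^{3\ell}\}.\tag{2.12}$$

**(ii) $|y|$ reaches $e^{100\ell}$.** While $|y|\ge e^{10\ell}$, (2.12) gives $1/3\le|p(y)/p(z)|\le3$. The quadratic variation of $\log|p(z)|$ over all such times has expectation at most $Ce^{-18\ell}$, because $|g'|=1/|u|$. By Doob's inequality, outside an event of probability $Ce^{-18\ell}$, the function $\log|p(z)|$ oscillates by less than $1$ on every such time interval.

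Consider an excursion which starts at $|y|=2e^{10\ell}$ and ends at $|y|=e^{10\ell}$. During it, $|p(y)|$ stays below $30$ times its initial value. By Lemma 2(b), the path of $y$ thus avoids a set which meets every circle about $w_0$ of radius at least $200e^{10\ell}$. So it reaches $e^{100\ell}$ with probability at most $Ce^{-45\ell}$. The expected number of excursions is $O(\ell)$. Hence (ii) has probability at most $e^{-\ell}$.

**(iii) $r(z)$ falls to $e^{-100\ell}$.** There is $t_0>0$, independent of $n$, such that for $t\le t_0$,

$$r(z)\le Ct,\quad |W|\le Ct,\quad |T-b|\ge c\max\{t,|z-b|\}\quad\Longrightarrow\quad z\notin\Omega.\tag{2.13}$$

Indeed, these bounds give $|F|\le CD|z-z_0|^{-Q}\min\{1,t/|z-b|\}$. This is less than $M_0$ if $|z-b|/D$ is bounded below, and also if $D\to\infty$ and $|z|\ge D/2$. In the remaining case $z$ is close to a finite $b_0$. Since $r(z)$ is small, $b_0$ is then a zero of $f$, and $z$ lies in a removed disc.

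Take a large constant $R_1$. Every point with $r\le t_0$, $\Delta\ge R_1$ and $\operatorname{dist}(\cdot,b)\ge R_1$ satisfies the hypotheses of (2.13) with $t=r$. For $m\ne1$ this follows from Lemma 3, and for $m=1$ from (2.4) and (2.10).

Consequently a point of $\Omega$ with $r=e^{-100\ell}$ has $\Delta\le4R_1$. Otherwise $\partial B(b,R_1)$ would miss $\Omega$ and separate the point from $z_1$.

So event (iii) occurs within $Cr(w)$ of a net point $w$ with $r(w)\asymp e^{-100\ell}$. By (2.7) there are $O(e^{7\ell})$ candidates. By Lemma 2(b) and (2.13), each circle about $w$ of radius $t\in[Cr(w),t_0]$ meets the complement of $\Omega$, unless $t/20\le|b-w|\le2t$. Beurling's estimate on the longer remaining range of radii gives $O(e^{-25\ell})$ for each candidate. Hence (iii) has probability at most $e^{-\ell}$.

**(iv) $\delta$ falls to $e^{-2k}$.** Here $k=10^7\ell$, and $\delta$ is the Euclidean distance from $y$ to the set $\{|p|\ge e^{200\ell}|p'(z)|\}$.

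Before (i)–(iii) occur, we have $|u|\ge e^{-100\ell}$ and, by (2.12), $|p(y)|\le e^{101\ell}|p'(z)|$. The key identity is

$$d\log p'(z)=dy/u.$$

By Doob's inequality, during one stay of $y$ in a disc of radius $2t$, the function $\log|p'(z)|$ oscillates by less than $1$, except with probability $Ct^2e^{200\ell}$.

It follows that for any point $y_0$ and $e^{-k}\le t\le e^{-\ell}$,

$$\Pr\{\text{at some time }|y-y_0|\le t^2\text{ and }\delta\le t^2\}\le Ck\,(t^{1/2}+t^2e^{200\ell}).\tag{2.14}$$

To see this, consider excursions from $|y-y_0|\le t$ to $|y-y_0|=2t$. Their expected number is $O(k)$. Suppose the oscillation during one of them is less than $1$. Then $y$ avoids the set where $|p|$ is at least $e^{200\ell-1}$ times the initial value of $|p'(z)|$. The event in (2.14) requires this set to meet $\overline U(y_0,2t^2)$. In that case it meets all larger concentric circles, and Beurling's estimate applies. If an excursion begins at time zero, the set is at distance at least $1$ from $y(z_1)$, so the event cannot occur.

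Let $y_*$ be the value of $y$ when $\delta$ first equals $e^{-k}$. By (2.14) with $y_0=b$, we may assume $|y_*-b|\ge e^{-k/3000}$.

Suppose $y$ stays in $U(y_*,e^{-0.9k})$ and $\log|p'(z)|$ oscillates by less than $1$. Then (2.12) gives

$$\big|\log|p(y)/p(y_*)|\big|\le k/1000.\tag{2.15}$$

Also $|p|\le e^{k/1000}|p(y_*)|$ on $U(y_*,e^{-k})$. So Schwarz's lemma gives $ce^{-1.001k}\le r(y_*)\le4e^{-k}$. There are two cases.

*Case 1: $\Delta(y_*)\le k/100$, or $y_*$ is not cylindrical and $\Delta(y_*)\le k^3$.* By Lemma 4, $y_*$ is within $e^{-0.9k}$ of a net point with $r\ge e^{-1.1k}$. By (2.7) there are at most $e^{0.03k}$ such net points. By (2.14), each contributes probability at most $e^{-0.2k}$.

*Case 2: otherwise.* The chart $\Phi$ at $y_*$ is defined on the box $|\operatorname{Re}\zeta|\le k/900$, $|\operatorname{Im}\zeta|\le k^{5/2}$. On this box $|\Phi'|$ is within a factor $e^{k/100}$ of $r(y_*)$, by (2.2) and (2.3). So the box is mapped into $U(y_*,e^{-0.9k})$.

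Lift the path of $y$ to the chart. Outside the Doob event it obeys (2.15), so it can leave the box only through the short sides. That has probability at most $Ce^{-ck^{3/2}}$. While it remains in the box, $\delta\ge r(y)/4>e^{-2k}$.

Thus (iv) has probability at most $e^{-\ell}$.

If none of the four events has occurred at $z$, then $|g'(z)|\ge e^{-101\ell}$, while $|g'|\le Ce^{100\ell}$ on $U(z,ce^{-100\ell})$. On $U(z,e^{-3k})$, therefore, $p'$ is nearly constant and $y$ moves by less than $\delta$. Hence $\kappa(z)\le3k$, which proves (2.11).

*Step 3: optional stopping.* Let $\mathcal K=\{|T-b|\le\varepsilon/2\}$. For $x\in\mathcal K$, write $\kappa=\kappa(x)$, and let $\eta$ be the supremum of $|T-b|$ on $U(x,e^{-\kappa}/8)$.

By Schwarz's lemma, $\mathcal B$ contains a disc about $x$ of radius $ce^{-\kappa}\min\{1,\varepsilon/\eta\}$. Comparing with (2.9) gives

$$ce^{-\kappa}\Big(\frac D{1+|x|}\Big)^A\le\max\{\varepsilon,\eta\}\le2e^\kappa.\tag{2.16}$$

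If $\eta>\varepsilon$, attach to $x$ the disc bounded by a minimum modulus circle for $(T-b)/(2e^\kappa)$ on $U(x,e^{-\kappa})$. Stop the Brownian motion when it meets $\partial\Omega$, the set $\mathcal K$, or the closure of the union of these discs.

Let $z\in\Omega$ be a stopping point. Either $z$ is a limit of points on these circles, or $z\in\mathcal K$ with $|T(z)-b|=\varepsilon/2$ and $\eta\le\varepsilon$. In both cases (2.16) provides $x\in\mathcal K$ such that

$$|z-x|\le e^{-\kappa(x)}/3,\qquad \kappa(z)\ge\kappa(x)-1,\qquad |T(z)-b|\ge e^{-C\kappa(x)}(1+|x|)^{-CA}.$$

Therefore

$$V(z)\le C\kappa(x)-(Q-CA)\log(1+|x|),\tag{2.17}$$

with $C$ absolute.

We show that $\kappa(x)\le10^9\Lambda$ is impossible for large $n$.

- If $b_0=\infty$, then (2.16) and $A=10^{10}$ force $1+|x|\ge D^{1/2}$. If $Q$ is a large enough absolute constant, (2.17) gives $V(z)<0$. This contradicts $z\in\Omega$.
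- If $b_0$ is finite, then $x$ is bounded and $T_n$ is bounded on a fixed disc about it. So every limit of $x$ belongs to $T^{-1}(b_0)$, and $z$ lies in a removed disc.

Optional stopping, (2.11) and (2.17) now give

$$1\le V(z_1)\le\sum_{j\ge10^9\Lambda}Cje^{-cj}<1,$$

provided $\Lambda_0$ is large. This contradiction proves the lemma. ∎

### 2.4. Flux and transport

Write $\lambda_G$ for the hyperbolic density of an open set $G$, with curvature $-1$, taken componentwise.

**Lemma 7.** *Let $Y\subset\mathbb C$ be closed, invariant under translation by some $\sigma\in[1/2,3]$, and contain a point of modulus at most $K_0$. Suppose $0\notin Y$, and let $S=\{|\operatorname{Im}\xi|<K\}$. For $K$ large in terms of $K_0$,*

$$\lambda_{S\setminus Y}(0)\le\big(1+C(K_0)K^{-3/2}\big)\,\lambda_{\mathbb C\setminus Y}(0).$$

*Proof.* Put $t=\operatorname{Im}\xi$, $\lambda=\lambda_{\mathbb C\setminus Y}$ and $\phi=\log(\lambda_{S\setminus Y}/\lambda)\ge0$.

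The hyperbolic density of the complement of a single coset of $\sigma\mathbb Z$ is asymptotic to $1/|t|$. Hence $\lambda^2\ge\frac34(t^2+K_1)^{-1}$ for some $K_1=K_1(K_0)$.

So the set $|t|\le K/2$ is at hyperbolic distance at least $c$ from $\partial S$. By Schwarz's lemma, $\phi\le C$ on this set, and $\phi\to0$ at $Y$. Moreover,
$$\nabla^2\phi=\lambda^2(e^{2\phi}-1)\ge2\lambda^2\phi.$$

The function $\psi=C'K^{-3/2}(t^2+K_1)^{3/4}$ satisfies $\nabla^2\psi\le2\lambda^2\psi$. For large $C'$ it exceeds $\phi$ on $|t|=K/2$. The maximum principle on the quotient cylinder gives $\phi\le\psi$. ∎

**Proposition 8.** *There are absolute constants $s>0$, $L$ and $C$ such that*

$$\mathcal M\le Cd\,\chi_\infty,\qquad\text{where}\quad \chi_\infty=\max_{L\le|z|\le4L}\chi(z).$$

*Proof.* Let $R$ be a large absolute constant. By (2.1), choose $L$ so that $\Delta>4R$ on $|z|\ge L/4$. If the proposition fails, there are examples with $s_n\to0$ and $d\chi_\infty=o(\mathcal M)$.

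By Lemma 4 and (2.5), for large $n$ we have

$$\int_{\Delta\le4R}\chi\,dA\le CR^2\mathcal M,\qquad \int_{\Delta>R/2}\chi\operatorname{err}\,dA\le CR^{-0.9}\mathcal M,\qquad \int_{\Delta>R/2}\chi h\,dA\le C\mathcal M,\tag{2.18}$$

where $h=\Delta^{-2.1}\big(e^{-c\Delta/m}+\mathbf 1_{\Delta\le1/s}\big)$.

*Step 1: net inflow.* Put $\mathcal G=\{\Delta>R,\ m\ne1\}$, and let $\mu$ be the area measure $|\omega|^2/\sigma$. By Lemma 3, $T$ is injective on $\mathcal G$. Call the points of $T\mathcal G\setminus\mathcal G$ *ends*, and those of $\mathcal G\setminus T\mathcal G$ *starts*. At all these points $|\Delta-R|\le3$.

Let $\varphi=\chi\,\eta(\Delta)$, where $\eta=1$ on $[0,2R]$, $\eta=0$ on $[3R,\infty)$, and $\eta$ is linear in between. Put $H=\log|p|+a\log\rho$. Then $|\nabla H|\le C\rho$, and $dH=\operatorname{Re}\omega$ off $E$. By Lemma 2(a),

$$-\int\nabla\varphi\cdot\nabla H\,dx\,dy=a\int\varphi\,d\nu\ge c\mathcal M.$$

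The terms containing $\nabla\chi$ are $o(\mathcal M)$.

Each shell with $m=1$ surrounds a simple zero and has bounded diameter. On it, $\int\nabla\eta(\Delta)\cdot\nabla H=2\pi(1-a)>0$. These shells therefore contribute at most $o(\mathcal M)$ to the left side, and the lower bound persists for the integral over $\mathcal G$.

The flow of the vector field $X$ with $\omega(X)=-1$ preserves $|\omega|^2$, and
$$(X\varphi)|\omega|^2=-\nabla\varphi\cdot\nabla H\,dx\,dy.$$
Its time-$\sigma$ map is within distance $O(R^{-4/3})$ of $T$. Since $|\nabla\varphi|\le C\rho\chi/R$, (2.18) gives

$$\int_{\mathcal G}(\varphi\circ T-\varphi)\,d\mu\ge(c-CR^{-1/3}-o(1))\mathcal M.$$

The Jacobian of $T$ with respect to $\mu$ is $1+O(\operatorname{err})$. Changing variables, and taking $R$ large, we obtain

$$\int_{\rm ends}\chi\,d\mu-\int_{\rm starts}\chi\,d\mu\ge c_1\mathcal M,\tag{2.19}$$

with $c_1>0$ independent of $R$.

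*Step 2: choice of an orbit.* Follow each end $x_0$ backwards through $\mathcal G$, as $x_1,x_2,\dots$, until it reaches a start or the region $|z|\ge L$. This happens because $\log|p|$ increases by at least $1/2$ at each step. Different ends give disjoint chains. The terminal points with $|z|\ge L$ have $|z|\le4L$, and they form a set of measure $O(d)$.

Let $J_j$ be the Jacobian of $x_0\mapsto x_j$. Then $J_0=1$ and $|J_j-J_{j-1}|\le C\operatorname{err}(x_j)J_j$.

Fix $c_2>0$ so small that $c_2\int_{\rm ends}\chi\,d\mu\le c_1\mathcal M/4$. Say that a chain *drops* if $\chi(x_j)<(1-c_2)\chi(x_0)$ for some $j$. If it does not drop, its terminal point $x_N$ satisfies

$$\chi(x_N)J_N\ge(1-c_2)\chi(x_0)-C\sum_j\chi(x_j)\operatorname{err}(x_j)J_j.$$

Integrate this over the chains that do not drop, and use (2.18), (2.19) and $d\chi_\infty=o(\mathcal M)$. It follows that the ends of dropping chains have $\chi\,d\mu$-measure at least $c_1\mathcal M/2$.

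Cut these chains at their first drop. Along them $\chi(x_j)\ge\chi(x_0)/2$. By (2.18) and Markov's inequality, on half of this measure we have $\sum_j\operatorname{err}(x_j)J_j\le CR^{-0.9}$, and hence $1/2\le J_j\le2$. Apply Markov's inequality again to $h+P$, using (2.6).

We obtain, for each large $n$, a forward orbit $z_0,\dots,z_N$ whose last point is an end and whose other points lie in $\mathcal G$, such that

$$\chi(z_0)<(1-c_2)\chi(z_N),\qquad \sum_j\big(h(z_j)+P(z_j)\big)\le C.\tag{2.20}$$

The modulus $\beta(i,j)$ of the derivative of $T^{j-i}$ at $z_i$, measured in the metric $|\omega|$, lies in $[1/2,2]$. For each fixed $K$ and large $n$, (2.20) also gives

$$\#\{j:\Delta(z_j)\le2K\}\le CK^{2.1},\qquad \sum_{\Delta(z_j)\ge K}\operatorname{err}(z_j)\le CK^{-0.9}.\tag{2.21}$$

Use the coordinates $\xi=\int_{z_j}\omega$ in the charts. By Lemma 3 and (2.21), along any stretch of the orbit with $\Delta\ge K$, the iterate is defined on $|\xi|\le K/20$ and has derivative $1+O(K^{-0.9})$ there.

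*Step 3: transport.* Put $q_n=q(z_N)$. We shall prove that $q(z_0)/q_n$ is bounded below along a subsequence. Since $s_n\to0$, this contradicts (2.20).

For a sequence of times $j=j_n$, define a set $Y(j)$ and a number $\lambda(j)$ in two situations.

- If $\Delta(z_j)$ is bounded, the sequence is regular. Let $Y(j)$ be the set $Y$ of §2.2, formed with these numbers $q_n$ and regarded as a subset of the sphere.
- If $\Delta(z_j)\to\infty$, define $Y(j)$ in the same way in the $\xi$-plane. Here $T$ tends to a translation by a real number of modulus in $[1/2,3]$, and $Y(j)$ is invariant under it.

In both situations, let $\lambda(j)$ be the infimum of $2/|\psi'(0)|$, measured in $|\omega|$, over nonconstant maps $\psi$ of the unit disc which omit $Y(j)$ and send $0$ to the limit of $z_j$. This is the hyperbolic density of the complement of $\overline{Y(j)}$, or $+\infty$ if the base point lies in that closure. By Lemma 6, $\lambda_0=\min\{1,\lambda(N)\}>0$.

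In the first situation we need the following fact:

> **(∗)** If $Y(j)$ has at least three points and a nonconstant meromorphic function $\psi$ omits it, then $T\circ\psi$ extends to a meromorphic function which omits it.

Indeed, $T\circ\psi$ is defined off a closed countable set, and it omits $Y(j)$ by (2.8). By Picard's theorem it extends. At the exceptional points, $\psi$ equals $\infty$ or a pole of $u$. Since $T$ is unbounded near these values, the extension equals $\infty$ there.

Fix $K$ large in terms of $\lambda_0$ and $R$. Along a subsequence, split the times with $\Delta(z_j)\le K$ into groups, with bounded differences inside each group and differences tending to infinity between groups. Each group except the last is followed by at least $K/4$ times with $\Delta\le2K$. So by (2.21) there are $O(K^{1.1})$ groups.

Choose a time $j$ in each group, taking $j=N$ in the last. By (2.21) and a diagonal argument, there are $j^-<j<j^+$ with $|j^\pm-j|\to\infty$ and the following property: $\Delta(z_i)\to\infty$ whenever $j^-\le i\le j^+$ and $|i-j|\to\infty$. We omit $j^+$ for the last group, and we omit $j^-$ if $j$ stays bounded.

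Now let $\beta$ denote limiting values. We prove three inequalities.

**(a) If $Y(j)$ has at least three points, then $\lambda(j^-)\ge\beta(j^-,j)\lambda(j)$.**

Let $\psi$ omit $Y(j^-)$, and restrict it to a slightly smaller disc. For a large fixed $t$, the iterates from time $j^-$ to time $j-t$ converge on its image, by (2.21). Composing $\psi$ with the limit gives a map which omits $Y(j)$. Apply (∗) $t$ times.

**(b) If $Y(j^+)\ne\emptyset$, then $Y(j)$ is infinite and $\lambda(j)\ge\beta(j,j^+)\lambda(j^+)$.**

By (2.21), any finite subset of $Y(j^+)$ pulls back to points of $Y(j)$ near the limit of $z_{j+t}$, when $t$ is large. Their $\xi$-coordinates change by $o(1)$ as $t\to\infty$. In particular $Y(j)$ is infinite.

Let $\psi$ omit $Y(j)$. By (∗), so does $T^t\circ\psi$. Rescale these maps at $z_{j+t}$ and let $t\to\infty$. By (2.2) and (2.3), the rescaled $\xi$-charts converge to an affine or an exponential map. By the theorems of Montel and Hurwitz, a nonconstant limit of the maps $T^t\circ\psi$ omits the closure of the image of $Y(j^+)$.

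Since $Y(j^+)$ is translation invariant, this closure contains $\infty$, and in the exponential case it also contains the finite omitted value. So the limit lifts to a map which omits $Y(j^+)$. Comparing derivatives at $0$ gives (b).

**(c) If $i<j$ represent consecutive groups and $\lambda(j^-)\ge\lambda_0/4$, then**

$$\lambda(i^+)\ge\big(1+C(\lambda_0)K^{-3/2}\big)^{-1}\beta(i^+,j^-)\,\lambda(j^-).$$

Between these times $\Delta>K$. The limit of the iterates conjugates the two translations, so it extends to the strip $S=\{|\operatorname{Im}\xi|<K/100\}$. It maps $S\setminus Y(i^+)$ into $\mathbb C\setminus Y(j^-)$.

The set $Y(j^-)$ has a point of modulus at most $16/\lambda_0$, so $Y(i^+)$ has one of modulus at most $32/\lambda_0$. Schwarz's lemma and Lemma 7 now give (c).

Apply (a), (c) and (b) repeatedly, moving backwards from $N$. The factors $\beta$ multiply to at least $1/2$. The $O(K^{1.1})$ losses in (c) also multiply to at least $1/2$, when $K$ is large. So every $\lambda$ that occurs is at least $\lambda_0/4$.

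Let $j$ represent the first group. If $j$ is bounded, then $Y(j)\ne\emptyset$ and (2.5) show that $q(z_0)/q_n$ is bounded below. Otherwise, pull back a point of $Y(j^-)$ of modulus at most $16/\lambda_0$ along the initial stretch, where $\Delta>K$. This gives the same conclusion and completes the proof. ∎

### 2.5. Proof of Theorem 1

Let $\alpha$ have multiplicity $m_0$. Consider the component of $\{\Delta>Cm_0\}$ adjacent to $\alpha$, with $C$ large, and take a boundary point $z$ at which $\Delta=Cm_0$. It is cylindrical, and its level curve surrounds only $\alpha$. By (2.4), $q(z)\ge c$. Lemma 4 and (2.5) then give $q(w(z))\ge d^{-C}$. Hence $\mathcal M\ge d^{-C}$.

By Proposition 8, there is $z$ with $L\le|z|\le4L$ and $q(z)\ge d^{-C}$. At this point $r(z)\asymp1/d$. So $\mathcal B$ contains a disc $U(b,\varepsilon)$ with
$$\varepsilon\ge d^{-C}(1+|b|)^A.$$
This disc omits the other zeros, so $\varepsilon\le1+|b|$. Therefore $|b|\le d^C$ and $\varepsilon\ge d^{-C}$.

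If $|b|\le L$, we are done. Otherwise iterate $b$ until it enters $U(0,L)$. By (2.1) and Lemma 3, the lower bound for $\Delta$ grows linearly along this orbit read backwards. So the sum of $\operatorname{err}$ along it is bounded. The iterate therefore has bounded distortion in the metric $|\omega|$ on a ball about $b$ of fixed radius. The image of $U(b,\varepsilon)$ thus contains a disc of Euclidean radius $d^{-C}$ in $U(0,C)$.

Every disc of radius $d^{-C}$ contains a point of the grid of mesh $d^{-C}$. This gives the last assertion. ∎

**Remark 9.**

1. The exponent is not explicit, since $s$ is obtained by compactness. The theorem establishes polynomial growth and does not supply a practical grid. Every universal set has at least $d$ points.

2. The theorem covers $\theta=1$ and polynomials in one variable. The restriction on $\theta$ matters in Lemma 6, where we used that $T-W=y$. We make no claim for the other members of (1.1), or for systems.

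3. We do not bound the number of iterations, and we do not claim that almost every starting point converges. Once an orbit is near a simple zero, the local results of [1] apply and the order is at least three.

## 3. Examples

**Example 10.** Let $p(z)=z(z-\eta)$ with $0<\eta\le1$, and take $x^\star=0$. The Lipschitz constants of [1] are $K=K_0=2/\eta$. The radius obtained there is therefore at most $\eta/3$, and it tends to zero with $\eta$. By Theorem 1, each of the two basins contains a disc of fixed radius in a fixed bounded region, for every $\eta$.

**Example 11.** Let $p(z)=\prod_{j=0}^{d-1}(z-\eta^j)$ with $0<\eta<1/2$. A convergence ball about the smallest zero cannot contain the next zero, so its radius is less than $\eta^{d-2}$. A grid guaranteed to meet every ball of that radius in the unit disc needs at least $c\,\eta^{-2(d-2)}$ points.

For small $\eta$, a basin disc pulled back from the smallest zero has to pass $d-1$ widely separated scales. Theorem 1 shows that the total loss is nevertheless polynomial in $d$. The same $O(d^{2C})$ starting points find all $d$ zeros for every $\eta$.
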